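# Convergence of Physics Informed Neural Networks with unstable time discrete training: a sharp CFL condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimisers of time discrete residual losses for parabolic equations are known to converge when the underlying scheme is stable, as the implicit Euler method is. We show that neural networks do not need a stable scheme. For every collocation Runge–Kutta loss, explicit Euler included, the minimisers converge to the weak solution in $L^2(0,T';H^1)$ for all $T'<T$, provided that $kM^2$ is bounded and the final state has size $\exp(o(1/k))$. Here $k$ is the time step and $M$ is the number of intervals of monotonicity of the network in time. The condition allows weights larger than any power of $1/k$, and no inverse inequality is used. For $A_0$-stable methods no condition is needed, and convergence holds in $C([0,T];H^1)$. For every other method we prove that the bound on $kM^2$ cannot be relaxed.

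## 1 Introduction

### 1.1 Neural networks and time discretisation

Physics Informed Neural Networks (PINNs) approximate the solution of a PDE by minimising its residual over a set of networks [13]. The residual must be discretised before it can be minimised, and this step, called training, can affect convergence.

Gazoulis, Gkanis and Makridakis [5] studied this effect for linear parabolic equations. They proved that minimisers of the implicit Euler loss converge in $L^2(0,T;H^1(\Omega))$, assuming only that the discrete spaces can approximate smooth functions. Their stability argument fails for the explicit Euler loss. For that loss they reported unstable computations and suggested that a restriction similar to the CFL condition is at work. The later convergence theorems of [1, 7] also start from a scheme with discrete maximal regularity.

We extend the convergence theorem of [5] to all collocation methods, stable or not. The contributions are the following.

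(i) Every such method converges before the final time under a CFL condition that couples the time step to the number of oscillations of the network *in time*.

(ii) This condition is unnecessary if the method is $A_0$-stable, and it is optimal otherwise. In particular, we prove that explicit Euler minimisers can blow up.

As in [1, 5, 7], spatial integrals are evaluated exactly, and the optimisation algorithm is not analysed.

### 1.2 The model problem and its residual energy

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. Let $Lv=-\operatorname{div}(\mathsf A\nabla v)+\gamma v$, where $\mathsf A$ is symmetric, Lipschitz and uniformly positive definite, and $0\le\gamma\in L^\infty(\Omega)$. Consider
$$u_t+Lu=f\ \text{ in }\Omega\times(0,T],\qquad u=0\ \text{ on }\partial\Omega\times(0,T],\qquad u(0)=u^0. \tag{1}$$
We use the spaces

- $H=L^2(\Omega)$, with norm $\|\cdot\|$;
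- $V=H^1_0(\Omega)$, with $\|v\|_V=\|L^{1/2}v\|$;
- $D=\{v\in V:Lv\in H\}$, with $\|v\|_D=\|Lv\|$.

If $\Omega$ is convex or smooth, then $D=H^2\cap H^1_0$. Let $(\lambda_j,\phi_j)$ be the orthonormal eigenpairs of $L$, and put
$$\mathcal X=H^1(0,T;D),\qquad \mathcal Y=H^1(0,T;H)\cap L^2(0,T;D).$$
Recall that $\mathcal X$ is dense in $\mathcal Y$ and that $\mathcal Y\hookrightarrow C([0,T];V)$. We assume only $f\in L^2(0,T;H)$ and $u^0\in V$. Then (1) has a unique solution $u\in\mathcal Y$, which is the only zero of
$$\mathcal G(v)=\|v'+Lv-f\|^2_{L^2(0,T;H)}+\|v(0)-u^0\|_V^2 .$$

### 1.3 Discrete spaces generated by neural networks

The discrete spaces are sets $W_\ell\subset C([0,T];D)$, not necessarily linear, such that
$$\inf_{v\in W_\ell\cap\mathcal X}\|v-w\|_{\mathcal X}\to0\quad\text{as }\ell\to\infty,\qquad\text{for every }w\in\mathcal X. \tag{A}$$
It is enough to check (A) for $w$ smooth in time, so it follows from the approximation hypotheses of [5, Section 4.1].

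The main example is the set $\mathscr W(m,\Theta)$ of functions
$$v(x,t)=\Phi(x)\,C_{\nu+1}\circ\sigma\circ C_\nu\circ\dots\circ\sigma\circ C_1(x,t).$$
The $C_i$ are affine maps with coefficients bounded by $\Theta\ge2$, and each of the $\nu$ hidden layers has at most $m$ neurons. The activation $\sigma$ is $\tanh$ or $\mathrm{ReLU}^p$ with an integer $p\ge3$. The fixed factor $\Phi\in H^2\cap H^1_0$ imposes the boundary condition.

For instance, let $\Omega$ be smooth with smooth defining function $\Phi$, let $\nu=1$, and let $\sigma=\tanh$ or $p\ge4$. Then (A) holds whenever $m_\ell,\Theta_\ell\to\infty$, however slowly. This is because shallow networks with a non-polynomial $C^3$ activation are dense in $C^3$ on compact sets [12, Theorem 4.1].

Our analysis uses the following property of networks.

**Definition 1.** Let $M\in\mathbb N$ and $\varepsilon\ge0$. A function $v\in C([0,T];D)$ belongs to $\mathcal M(M,\varepsilon)$ if there is a function $\tilde v$ on $\Omega\times[0,T]$ such that

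- $\|v(t)-\tilde v(\cdot,t)\|\le\varepsilon$ for every $t$;
- for almost every $x$, $[0,T]$ can be partitioned into at most $M$ intervals on each of which $\tilde v(x,\cdot)$ is monotone.

The intervals may depend on $x$ and may be single points. No derivative of $v$ is constrained.

### 1.4 Time discrete training

We use the collocation losses introduced in [1]. Fix $q\ge1$, arbitrary nodes $0\le c_1<\dots<c_q\le1$, and sampling points $0=s_0<\dots<s_q=1$. Let $\Pi:\mathbb P_q\to\mathbb P_{q-1}$ be interpolation at the nodes.

For a partition $0=t^0<\dots<t^N=T$, write $I_n=(t^{n-1},t^n]$, $k_n=|I_n|$, $k=\max k_n$ and $v^n=v(t^n)$. We associate three reconstructions with $v$:

- $\widehat v$ is the continuous piecewise $\mathbb P_q$ interpolant of $v$ at the times $t^{n-1}+s_ik_n$;
- $\overline v$ is the piecewise $\mathbb P_{q-1}$ interpolant of $\widehat v$ at the times $t^{n-1}+c_ik_n$;
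- $\check v$ is the piecewise linear interpolant of the values $v^n$.

The $\ell$-th problem uses a partition with $k=k(\ell)\to0$ and data $f_\ell\to f$ in $L^2(0,T;H)$. These data may be local projections of $f$, or interpolants if $f$ is continuous. The loss is
$$\mathcal G_\ell(v)=\|\widehat v'+L\overline v-f_\ell\|^2_{L^2(0,T;H)}+\|v^0-u^0\|_V^2. \tag{2}$$
For $q=1$ we have $\check v=\widehat v$. The choice $c_1=1$ gives the implicit Euler loss of [5], and $c_1=0$ gives the explicit Euler loss. Replacing $\|\cdot\|_V$ in (2) by an equivalent norm changes nothing below. We also need the seminorm
$$\mathcal N(v)^2=\|\widehat v'+L\overline v\|^2_{L^2(0,T;H)}+\|v^0\|_V^2 .$$

For $\mu\ge0$ set
$$\psi(\tau)=\prod_{i=1}^q(\tau-c_i),\qquad Y_\mu=\sum_{i=0}^q(-\mu)^{q-i}\psi^{(i)},\qquad R(\mu)=\frac{Y_\mu(1)}{Y_\mu(0)} .$$
Since the nodes are nonnegative, $Y_\mu(0)\ge q!$. Moreover,
$$Y_\mu'+\mu Y_\mu=\mu(-\mu)^q\psi,\qquad\text{so that}\qquad Y_\mu'+\mu\Pi Y_\mu=0. \tag{3}$$
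Thus $R(k\lambda)$ is the amplification factor of the method for $y'+\lambda y=0$; this formula is classical [6, Section IV.3]. The method is called *$A_0$-stable* if $|R(\mu)|<1$ for all $\mu>0$.

### 1.5 Discrete minimisation

We call $u_\ell\in W_\ell$ *almost minimisers* if
$$\mathcal G_\ell(u_\ell)-\inf_{W_\ell}\mathcal G_\ell\to0 .$$
Exact minimisers are a special case. Throughout, $c$ and $C$ denote positive constants independent of $\ell$, the partition, $M$ and the discrete functions.

## 2 Our results

*Energy stability.* In [5] a loss is called stable if a bound on it gives a bound in a discrete norm that is strong enough for compactness. The explicit Euler loss fails this test, even on $\mathcal M(2,0)$; see Remark 15. However, for functions with few oscillations the failure is confined to a layer at $t=T$. Proposition 8 shows that, outside this layer, every collocation loss controls the $L^2(H^1)$ norm with a constant of order $1+\sqrt k\,M$.

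The mechanism is as follows. A mode with $|R|$ well above $1$ decays rapidly backwards from the final time. A high frequency mode with $|R|$ close to $1$ is almost $2k$-periodic and is not constant in time. But a periodic function that is monotone over one period is constant, and a network is monotone over all but $O(M)$ periods.

*Convergence.* Our main result is Theorem 9. Take any collocation method with uniform steps, and almost minimisers $u_\ell\in\mathcal M(M_\ell,k)$. If
$$\sup_\ell\,kM_\ell^2<\infty\qquad\text{and}\qquad k\log\big(2+\|u_\ell(T)\|_V\big)\to0, \tag{CFL}$$
then $\check u_\ell\to u$ in $L^2(0,T';V)\cap C([0,T'];H)$ for every $T'<T$. The supremum need not be small. For a shallow $\mathrm{ReLU}^p$ network, (CFL) holds if $km^2\le C$ and $k\log\Theta\to0$. Corollary 12 covers deep networks and $\tanh$.

For $A_0$-stable methods, Theorem 5 gives convergence in $C([0,T];V)$ on arbitrary partitions, under (A) alone. This contains the time discrete convergence theorem of [5], with a stronger norm. For every other method, Theorem 14 shows that minimisers can diverge whenever $kM_\ell^2\to\infty$. Hence $A_0$-stability is equivalent to unconditional convergence, in analogy with the Lax–Richtmyer theorem. Remarks 15 and 16 show that the other restrictions in Theorem 9 cannot be removed for this family of methods.

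*Previous works.* The closest results are [5] and the work of Akrivis, Makridakis and Smaragdakis [1]. The latter proves convergence in $L^2(0,T;H^1)$ for Runge–Kutta and Galerkin losses with discrete maximal regularity. Jin, Rao and Zhou [7] treat subdiffusion under the same type of hypothesis. The contrast between the two Euler losses is revisited in [10]. Our Proposition 3 is a maximal regularity estimate of the kind found in [1, 8], and the main novelty lies in Section 4.

Other analyses of discretised losses rely on bounds for derivatives of the network [11], or on subclasses that satisfy inverse inequalities [9]. Under (CFL), derivatives may exceed every power of $1/k$. For the different problem of learning a vector field from data, good behaviour of networks with unstable multistep schemes was observed numerically in [4].

Three of our tools have older sources. Growing modes are controlled from the final time in boundary value methods [2]. Weighted estimates of Carleman type for difference schemes go back to Bukhgeim [3]; see also [14]. The count of polynomial pieces of a network along a line follows Telgarsky [15].

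## 3 Training with $A_0$-stable methods

### 3.1 A single time step

The results of this subsection hold for all nodes. We write $|\cdot|$ for the $L^2(0,1)$ norm on $\mathbb P_q$, and we use freely that all norms on $\mathbb P_q$ are equivalent. Let $Q=\Pi$ if both $0$ and $1$ are nodes, and let $Q$ be the identity otherwise. In either case $Q$ preserves constants and the values at $0$ and $1$. In particular $|(Qy)'|\le C|y'|$.

**Lemma 2.** There is a continuous map $[0,\infty]\ni\mu\mapsto y_\mu\in\mathbb P_q$ with the following properties, where $\alpha=y_\mu(0)$ and $\beta=y_\mu(1)$.

(i) We have $\alpha^2+\beta^2=1$, and $\beta=R(\mu)\alpha$ for finite $\mu$. Also $|y_\mu'|\le C\min\{\mu,1\}$, and $y_\mu'\ne0$ for $0<\mu\le\infty$.

(ii) For $0<\mu<\infty$ and $y\in\mathbb P_q$ there is $a\in\mathbb R$ such that
$$Qy=a\,y_\mu+h,\qquad |h|\le C\,\frac{|y'+\mu\Pi y|}{1+\mu}.$$

(iii) There are $0<\mu_0<\mu_1$ and $c_*>0$ such that
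$$1-|R(\mu)|\ge\frac{c_*\,\mu}{(1+\mu)^2} \tag{4}$$
on $(0,\mu_0]$. On $(\mu_1,\infty)$, either (4) holds throughout or $|R|\ge1+c_*$ throughout. For an $A_0$-stable method, (4) holds on $(0,\infty)$.

*Proof.* Suppose first that $0$ and $1$ are not both nodes. Put $y_\mu=Y_\mu/(Y_\mu(0)^2+Y_\mu(1)^2)^{1/2}$. As $\mu\to\infty$, this tends to a nonzero multiple $y_\infty$ of $\psi$. The polynomial $y_\mu$ has exact degree $q$ for $0<\mu\le\infty$, and $Y_\mu'=O(\mu)$ as $\mu\to0$. This proves (i).

The operators $T_\mu y=(y'+\mu\Pi y)/(1+\mu)$, with $T_\infty=\Pi$, depend continuously on $\mu\in[0,\infty]$. The kernel of $T_\mu$ is $\mathbb Ry_\mu$. This is clear for $\mu=0$ and $\mu=\infty$. For other $\mu$, the equation $T_\mu y=0$ means $y'+\mu y\in\mathbb R\psi$, so the claim follows from (3) and the injectivity of $y\mapsto y'+\mu y$.

The maps $y\mapsto(T_\mu y,\ \alpha y(0)+\beta y(1))$ are therefore injective, and by compactness they are bounded below uniformly in $\mu$. Apply this to $h=y-ay_\mu$ with $a=\alpha y(0)+\beta y(1)$ to obtain (ii).

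Near zero, $R(\mu)=1-\mu+O(\mu^2)$. At infinity, $|R(\mu)|\to|\psi(1)/\psi(0)|\in[0,\infty]$. If this limit is not $1$, the alternative in (iii) is clear. If it is $1$, all nodes are interior, and
$$|R(\mu)|=1-\frac1\mu\Big(\frac{\psi'(1)}{\psi(1)}-\frac{\psi'(0)}{\psi(0)}\Big)+O(\mu^{-2})=1-\frac1\mu\sum_i\frac1{c_i(1-c_i)}+O(\mu^{-2}).$$
So (4) holds for large $\mu$. The last assertion of (iii) follows by continuity.

Now suppose that $0$ and $1$ are both nodes. We reduce to the first case, in the spirit of the treatment of Lobatto methods in [1]. The $q-1$ zeros of $\psi'$ are distinct and interior. Mark with a star the objects of the method with these nodes. Then $Y_\mu=(-\mu)^q\psi+qY_\mu^*$, so $R=R^*$. Since $y-Qy\in\mathbb R\psi$ and $\Pi^*\psi'=0$,
$$(Qy)'+\mu\Pi^*Qy=\Pi^*(y'+\mu\Pi y).$$
Take $y_\mu=y_\mu^*$ and apply the first case to $Qy$. ∎

For $e\in C([0,T];D)$, introduce
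$$e_{[n]}=Q\big[\tau\mapsto\widehat e(t^{n-1}+k_n\tau)\big],\qquad e^n_j=(e^n,\phi_j),$$
$$\rho_{n,j}^2=k_n\int_{I_n}(\widehat e'+L\overline e,\phi_j)^2\,dt,\qquad \mathcal N_j^2=\lambda_j|e^0_j|^2+\sum_{n=1}^N\frac{\rho_{n,j}^2}{k_n}.$$
Then $\sum_j\mathcal N_j^2=\mathcal N(e)^2$. With $\mu=k_n\lambda_j$, the polynomial $y(\tau)=(\widehat e(t^{n-1}+k_n\tau),\phi_j)$ satisfies $|y'+\mu\Pi y|=\rho_{n,j}$. Lemma 2 gives
$$(e_{[n]},\phi_j)=a_{n,j}\,y_\mu+h_{n,j},\qquad |h_{n,j}|\le \frac{C\rho_{n,j}}{1+\mu}. \tag{5}$$
Evaluating at $\tau=0$ and $\tau=1$, we find
$$e_j^{n-1}=\alpha a_{n,j}+h_{n,j}(0),\qquad e_j^{n}=\beta a_{n,j}+h_{n,j}(1),\qquad |\alpha e_j^n-\beta e_j^{n-1}|\le \frac{C\rho_{n,j}}{1+\mu}. \tag{6}$$

### 3.2 Stability

**Proposition 3 (Damped modes).** Let $j$ be such that (4) holds at $\mu=k_n\lambda_j$ for every $n$. Then
$$\max_n\lambda_j|(e_{[n]},\phi_j)|^2+\sum_{n=1}^N\frac1{k_n}|\partial_\tau(e_{[n]},\phi_j)|^2\le C\mathcal N_j^2 .$$

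*Proof.* We omit the index $j$. Since $|R|<1$, we have $|\alpha|\ge2^{-1/2}$, and (6) gives $|e^n|\le|R||e^{n-1}|+C\rho_n/(1+\mu)$. By convexity, $(|R|a+b)^2\le|R|a^2+b^2/(1-|R|)$. Together with (4), this yields
$$\lambda|e^n|^2+\big(1-|R(k_n\lambda)|\big)\lambda|e^{n-1}|^2\le\lambda|e^{n-1}|^2+C\rho_n^2/k_n .$$
Summation gives
$$\max_n\lambda|e^n|^2+\sum_n\big(1-|R(k_n\lambda)|\big)\lambda|e^{n-1}|^2\le C\mathcal N_j^2 .$$
The assertion now follows from (5) and the bounds
$$|a_n|\le C(|e^{n-1}|+|h_n|),\qquad \Big(\lambda+\frac1{k_n}\Big)|h_n|^2\le C\frac{\rho_n^2}{k_n},\qquad \frac{|y_\mu'|^2}{k_n}\le C\lambda(1-|R(\mu)|).\qquad∎$$

### 3.3 The $\limsup$ inequality

**Lemma 4.** Let the nodes be arbitrary and let $w\in\mathcal X$. Then
$$\|\widehat w'\|_{L^2(0,T;D)}+\mathcal N(w)\le C\|w\|_{\mathcal X}.$$
As $k\to0$, the functions $\widehat w,\overline w,\check w$ tend to $w$ in $L^\infty(0,T;D)$, and $\widehat w'\to w'$ in $L^2(0,T;D)$. If (A) holds and $u_\ell$ are almost minimisers, then $\mathcal G_\ell(u_\ell)\to0$ and
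$$\limsup_{\ell\to\infty}\mathcal N(u_\ell-w)\le C\|u-w\|_{\mathcal Y}. \tag{7}$$

*Proof.* The reconstructions reproduce constants, and $\|w(t)-w^{n-1}\|_D\le k_n^{1/2}\|w'\|_{L^2(I_n;D)}$ on $I_n$. Hence they differ from $w$ by at most $Ck^{1/2}\|w\|_{\mathcal X}$ in $L^\infty(0,T;D)$, and $\|\widehat w'\|_{L^2(I_n;D)}\le C\|w'\|_{L^2(I_n;D)}$. The convergence $\widehat w'\to w'$ holds for $w$ smooth in time, and therefore on $\mathcal X$ by density.

It follows that $\mathcal G_\ell(w_\ell)\to\mathcal G(w)$ whenever $w_\ell\to w$ in $\mathcal X$. By (A),
$$\limsup_\ell\,\inf_{W_\ell}\mathcal G_\ell\le\mathcal G(w)\le C\|u-w\|_{\mathcal Y}^2 .$$
Since $\mathcal X$ is dense in $\mathcal Y$, we obtain $\mathcal G_\ell(u_\ell)\to0$. Finally, $\mathcal N(u_\ell-w)\le\mathcal G_\ell(u_\ell)^{1/2}+\mathcal G_\ell(w)^{1/2}$, which gives (7). ∎

### 3.4 Convergence of the minimisers

**Theorem 5 (Unconditional convergence).** Let the method be $A_0$-stable, let (A) hold, and let the partitions be arbitrary with $k\to0$. Then almost minimisers satisfy
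$$\check u_\ell\to u\quad\text{in }C([0,T];V).$$
If $0$ and $1$ are not both nodes, then also $\widehat u_\ell\to u$ in $C([0,T];V)\cap H^1(0,T;H)$ and $\overline u_\ell\to u$ in $L^2(0,T;D)$.

*Proof.* Summing Proposition 3 over $j$ gives $\|\check e\|_{C([0,T];V)}\le C\mathcal N(e)$. If $Q$ is the identity, it gives the same bound for $\|\widehat e\|_{C([0,T];V)}$ and $\|\widehat e'\|_{L^2(0,T;H)}$, and hence for $\|L\overline e\|_{L^2(0,T;H)}$.

Take $e=u_\ell-w$ with $w\in\mathcal X$. By Lemma 4, the upper limit of each error in the statement is at most $C\|u-w\|_{\mathcal Y}$, which can be made arbitrarily small. ∎

## 4 Training with arbitrary methods

From now on the nodes are arbitrary and the steps are uniform, $k=T/N$. We write $\mu_j=k\lambda_j$.

### 4.1 Stability

We need two inequalities for sequences. The first says that an approximate solution of a real two-term recurrence is almost $2$-periodic if it has finite support. Its constants do not depend on the amplification factor.

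**Lemma 6.** Let $\alpha^2+\beta^2=1$, and let $1\le\kappa_n\le2$ and $|\kappa_{n+1}-\kappa_n|\le\eta$ for $n\in\mathbb Z$. Let $(\xi_n)$ be real and finitely supported, and put $g_n=\alpha\kappa_n\xi_{n+1}-\beta\xi_n$. Then
$$\sum_n(\xi_{n+2}-\xi_n)^2\le32\sum_ng_n^2+8\eta\sum_n\xi_n^2 .$$

*Proof.* Put $d_n=\xi_{n+1}-\xi_{n-1}$, so that $\sum\xi_nd_n=0$. If $|\alpha|\ge|\beta|$, use $2\xi_{n+1}d_n=d_n^2+\xi_{n+1}^2-\xi_{n-1}^2$ to get
$$\frac2\alpha\sum g_nd_n=\sum\kappa_nd_n^2+\sum(\kappa_{n-1}-\kappa_{n+1})\xi_n^2 .$$
If $|\beta|>|\alpha|$, use $-2\xi_nd_{n+1}=d_{n+1}^2+\xi_n^2-\xi_{n+2}^2$ to get
$$\frac2\beta\sum\kappa_n^{-1}g_nd_{n+1}=\sum\kappa_n^{-1}d_{n+1}^2+\sum(\kappa_n^{-1}-\kappa_{n-2}^{-1})\xi_n^2 .$$
In both cases $\frac12\|d\|_{\ell^2}^2\le2\sqrt2\,\|g\|_{\ell^2}\|d\|_{\ell^2}+2\eta\|\xi\|_{\ell^2}^2$. Young's inequality completes the proof. ∎

**Lemma 7.** Let $(o_n)_{n\in\mathbb Z}$ be real and finitely supported, and let $\mathcal B\subset\mathbb Z$ have at most $K$ elements, where $K\in\mathbb N$. Then
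$$\sum_no_n^2\le4\sum_{n\notin\mathcal B}o_n^2+8K^2\sum_n(o_{n+2}-o_n)^2 .$$

*Proof.* For each $n$, at least $K$ of the indices $n+2i$, $1\le i\le2K$, lie outside $\mathcal B$. For each of these,
$$o_n^2\le2o_{n+2i}^2+4K\sum_{l=0}^{2K-1}(o_{n+2l+2}-o_{n+2l})^2 .$$
Average over $K$ such indices and sum over $n$. Each term on the right occurs for at most $2K$ values of $n$. ∎

**Proposition 8 (Stability before the final time).** Let $v\in\mathcal M(M,\varepsilon)$, $w\in C([0,T];D)$ and $e=v-w$. For every integer $1\le J<N$,
$$
\begin{aligned}
\max_{n\le N-J}\|e^n\|^2+k\sum_{n=0}^{N-J}\|e^n\|_V^2\le{}& C(1+kM^2)\,\mathcal N(e)^2+Ck\|\widehat w'\|^2_{L^2(0,T;H)}+C\frac{\varepsilon^2}k\\
&+CM^2\exp\Big(-c\min\Big\{J,\frac{J^2}{M^2}\Big\}\Big)\|e^N\|_V^2 .
\end{aligned}\tag{8}
$$
The constants depend only on $T$, $\lambda_1$, the nodes and the sampling points.

*Proof.* For polynomials in $\tau$ with values in $H$, we let $\|\cdot\|$ denote the norm of $L^2(\Omega\times(0,1))$.

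*Step 1: weights.* Let $0<\theta\le\frac12$. It will be fixed at the end of Step 4, and until then no constant depends on it. Put $n_0=N-J$, $\eta=\theta^2/M^2$ and
$$\kappa_n=1+\min\{\theta,\ \eta\,(n+1-n_0)_+\},\qquad \omega_n=1\ \ (n\le n_0),\qquad\omega_{n+1}=\omega_n/\kappa_n .$$
The $\kappa_n$ satisfy the hypotheses of Lemma 6, and $\omega_n\le1$. Since $\log(1+s)\ge s/2$ on $[0,1]$,
$$\omega_N^2\le\exp\Big(-\sum_{i=1}^J\min\{\theta,\eta i\}\Big)\le\exp\Big(-\frac{\theta^2}4\min\Big\{J,\frac{J^2}{M^2}\Big\}\Big). \tag{9}$$
We abbreviate
$$E^2=k\,\mathcal N(e)^2+\omega_N^2\|e^N\|^2,\qquad G^2=k\|\widehat w'\|^2_{L^2(0,T;H)}+\varepsilon^2/k .$$

*Step 2: low frequencies.* Let $P$ be the spectral projection onto the modes with $\mu_j>\mu_0$. In Steps 2–4, sums over $j$ run over these modes. Put
$$b=v-Pe=w+(I-P)e,\qquad \mathsf h_n=\sum_jh_{n,j}\phi_j .$$
Proposition 3 applies to every mode of $(I-P)e$. Together with (5), it gives
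$$\sum_{n=1}^N\big(\|\partial_\tau b_{[n]}\|^2+\|\mathsf h_n\|^2\big)\le C(E^2+G^2). \tag{10}$$

*Step 3: high frequencies are almost periodic.* Set $a_{n,j}=0$ for $n\notin\{1,\dots,N\}$ and $\xi_{n,j}=\omega_na_{n,j}$. Define
$$S^2=\sum_{n,j}\xi_{n,j}^2,\qquad X^2=\sum_{n,j}(\xi_{n+2,j}-\xi_{n,j})^2 .$$
Both are finite by (6). Omit the index $j$, and let $\alpha,\beta$ correspond to $\mu_j$. Then
$$\alpha\kappa_n\xi_{n+1}-\beta\xi_n=\omega_n(\alpha a_{n+1}-\beta a_n).$$
By (6),
$$\alpha a_{n+1}-\beta a_n=\begin{cases}e^0-h_1(0),&n=0,\\ h_n(1)-h_{n+1}(0),&1\le n<N,\\ h_N(1)-e^N,&n=N,\end{cases}$$
and this expression vanishes for all other $n$. Also $\|Pe^0\|^2\le k\|e^0\|_V^2/\mu_0$. Applying Lemma 6 and summing over $j$, we obtain
$$X^2\le CE^2+8\eta S^2. \tag{11}$$

*Step 4: monotonicity.* We now pass from the modes to physical space. For $n\in\mathbb Z$ let
$$Z_n(x,\tau)=\sum_j\xi_{n,j}\,y_{\mu_j}(\tau)\phi_j(x),\qquad o_n(x)=|\partial_\tau Z_n(x,\cdot)| .$$
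By Lemma 2(i) and compactness, $c\le|y_\mu'|\le C$ on $[\mu_0,\infty]$. Parseval's identity and the reverse triangle inequality give
$$\sum_n\|o_n\|^2\ge cS^2,\qquad\sum_n\|o_{n+2}-o_n\|^2\le CX^2. \tag{12}$$
Moreover, $Z_n=\omega_n(v_{[n]}-b_{[n]}-\mathsf h_n)$ for $1\le n\le N$, and $Z_n=0$ otherwise.

Let $\tilde v$ be as in Definition 1. Call $n$ *good for $x$* if $1\le n\le N-2$ and $\tilde v(x,\cdot)$ is monotone on $[t^{n-1},t^{n+1}]$. The intervals of monotonicity have at most $M-1$ junctions, and each junction lies in at most three of these windows. So at most $3M$ indices in $\{1,\dots,N\}$ are not good for $x$.

If $n$ is good for $x$, all the samples of $\tilde v(x,\cdot)$ in $[t^{n-1},t^n]$ lie between $\tilde v^{n-1}(x)$ and $\tilde v^{n+1}(x)$. Therefore
$$|\partial_\tau\tilde v_{[n]}(x,\cdot)|\le C|\tilde v^{n+1}(x)-\tilde v^{n-1}(x)| .$$
It follows that $o_n(x)\le CF_n(x)$ for good $n$, where
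$$F_n(x)=\omega_n|\tilde v^{n+1}(x)-\tilde v^{n-1}(x)|+\big|\partial_\tau\big((v-\tilde v)_{[n]}-b_{[n]}-\mathsf h_n\big)(x,\cdot)\big| .$$
Lemma 7 with $K=3M$ now yields, for almost every $x$,
$$\sum_no_n(x)^2\le C\sum_{n=1}^{N-2}F_n(x)^2+CM^2\sum_n\big(o_{n+2}(x)-o_n(x)\big)^2. \tag{13}$$

The functions $F_n$ do not involve the set of good indices, so we can estimate them in $H$. Write $\tilde v=(\tilde v-v)+b+Pe$. The terms containing $\tilde v-v$ have norm at most $C\varepsilon$. Next,
$$\|b^{n+1}-b^{n-1}\|\le\|\partial_\tau b_{[n]}\|+\|\partial_\tau b_{[n+1]}\| .$$
For a mode of $Pe$ and $1\le n\le N-2$, (6) gives
$$\omega_n(e^{n+1}-e^{n-1})=\alpha(\xi_{n+2}-\xi_n)+\alpha(\kappa_n\kappa_{n+1}-1)\xi_{n+2}+\omega_n\big(h_{n+2}(0)-h_n(0)\big),$$
and $0\le\kappa_n\kappa_{n+1}-1\le3\theta$. Using (10) and $N=T/k$, we find
$$\sum_{n=1}^{N-2}\|F_n\|^2\le C(X^2+\theta^2S^2+E^2+G^2). \tag{14}$$

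Integrate (13) over $\Omega$ and insert (12), (14) and (11). Since $M^2\eta=\theta^2$, the result is
$$S^2\le C(M^2E^2+G^2)+C_0\theta^2S^2,$$
with $C_0$ independent of $\theta$. Fix $\theta$ so that $C_0\theta^2\le\frac12$. For $1\le n\le n_0$ we have $e^n_j=\beta\xi_{n,j}+h_{n,j}(1)$. Hence
$$\sum_{n=0}^{n_0}\|Pe^n\|^2\le C(S^2+E^2)\le C(M^2E^2+G^2). \tag{15}$$

*Step 5: conclusion.* By (9), the right side of (15) is bounded by the right side of (8). By Proposition 3, the modes that satisfy (4) contribute at most $C\mathcal N(e)^2$ to the left side of (8). These include all modes with $\mu_j\le\mu_0$. Together with (15), this bounds the maximum in (8). Estimate (15) also bounds the contribution of the modes $\mu_0<\mu_j\le\mu_1$ to the sum, since $k\lambda_j\le\mu_1$ for them.

It remains to treat the modes $\mu_j>\mu_1$ in the case $|R(\mu_j)|\ge1+c_*=:1/\varrho$. Here $|\beta|\ge2^{-1/2}$, and (6) gives
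$$|e_j^{n-1}|\le|R(\mu_j)|^{-1}|e_j^n|+\frac{C\rho_{n,j}}{1+\mu_j}. \tag{16}$$
Iterating backwards from $n=N$, we get
$$\sqrt{\mu_j}\,|e_j^n|\le\varrho^{N-n}\sqrt{\mu_j}\,|e_j^N|+C\sum_{i=n+1}^N\varrho^{\,i-n-1}\rho_{i,j}.$$
Young's inequality for convolutions yields
$$\sum_{n=0}^{n_0}k\lambda_j|e_j^n|^2\le Ck\big(\varrho^{2J}\lambda_j|e_j^N|^2+\mathcal N_j^2\big).$$
Summation over these modes completes the proof. ∎

### 4.2 Convergence of the minimisers

**Theorem 9 (Convergence for every collocation method).** Let the nodes be arbitrary, let the steps be uniform with $k\to0$, and let (A) hold. Let $u_\ell\in W_\ell\cap\mathcal M(M_\ell,k)$ be almost minimisers of (2) that satisfy (CFL). Then, for every $T'<T$,
$$\check u_\ell\to u\quad\text{in }L^2(0,T';H^1(\Omega))\cap C([0,T'];L^2(\Omega)).$$

*Proof.* Fix $w\in\mathcal X$. Apply Proposition 8 with $v=u_\ell$, $\varepsilon=k$ and $J=\lfloor(T-T')/k\rfloor$, so that $t^{N-J}\ge T'$.

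Since $M_\ell^2\le C/k$, we have $\min\{J,J^2/M_\ell^2\}\ge c/k$ for large $\ell$, with $c$ depending on $T-T'$. The last term of (8) is therefore at most $Ck^{-1}\exp(-c/k+o(1/k))$, which tends to zero. The second and third terms are $O(k)$, by Lemma 4. By (7),
$$\limsup_{\ell\to\infty}\Big(\|\check u_\ell-\check w\|_{C([0,T'];H)}+\|\check u_\ell-\check w\|_{L^2(0,T';V)}\Big)\le C\|u-w\|_{\mathcal Y},$$
where $C$ does not depend on $w$. Since $\check w\to w$ in $C([0,T];V)$, the same bound holds with $u$ in place of $\check w$. Now let $w\to u$ in $\mathcal Y$. ∎

**Remark 10.** Suppose that $c_1=0$ and $c_q<1$, as for the explicit Euler method. Then $|R(\mu)|\ge c\mu$ for large $\mu$, and (16) gives $\sqrt{\mu_j}\,|e_j^{N-1}|\le C(|e_j^N|+\rho_{N,j})$. Start the backward iteration from $N-1$. Then the $L^2$ norm of the final state may replace its $V$ norm in (8) and in (CFL). In this case Theorem 9 involves no bound on any derivative of $u_\ell$.

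### 4.3 The CFL condition for neural networks

In this subsection the constants may also depend on $\Omega$, $L$, $\Phi$, $\nu$ and $\sigma$.

**Lemma 11.** Every $v\in\mathscr W(m,\Theta)$ satisfies $\|v(T)\|_V\le(m\Theta)^C$. Moreover:

(i) if $\sigma=\mathrm{ReLU}^p$, then $v\in\mathcal M(M,0)$ with $M\le Cm^\nu$;

(ii) if $\sigma=\tanh$ and $0<\varepsilon\le1$, then $v\in\mathcal M(M,\varepsilon)$ with $M\le Cm^\nu\log^{\nu(\nu+3)/2}(m\Theta/\varepsilon)$.

*Proof.* The first bound follows from the chain rule, by induction over the layers.

Consider an activation that is a polynomial of degree at most $p$ on each of the intervals determined by $K$ breakpoints. Fix $x$. Suppose that $[0,T]$ is partitioned into $n_{i-1}$ intervals on which all outputs of layer $i-1$ are polynomials in $t$ of degree at most $p^{i-1}$. For the input layer, $n_0=1$.

On each of these intervals, the argument of each neuron in layer $i$ is either constant or meets each breakpoint at most $p^{i-1}$ times. Split the interval at these times, counting the times themselves as intervals. This gives $n_i\le3mKp^{i-1}n_{i-1}$. A polynomial of degree at most $p^\nu$ has at most $p^\nu$ monotone pieces. The output therefore has at most
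$$(3mK)^\nu p^{\nu(\nu+1)/2} \tag{17}$$
monotone pieces. Taking $K=1$ proves (i).

For (ii), let $\Lambda\in\mathbb N$. Define $\tilde\sigma(s)=\operatorname{sign}s$ for $|s|>\Lambda$. On each of the $2\Lambda$ unit intervals in $[-\Lambda,\Lambda]$, let $\tilde\sigma$ be the Taylor polynomial of $\tanh$ of degree $\Lambda$ about the midpoint. Since $\tanh$ is bounded and holomorphic on $|\operatorname{Im}z|\le1$, we have $\sup|\tilde\sigma-\tanh|\le C2^{-\Lambda}$.

Obtain $\tilde v$ from $v$ by replacing $\tanh$ with $\tilde\sigma$. As $\tanh$ is $1$-Lipschitz, induction over the layers gives
$$\|v(t)-\tilde v(\cdot,t)\|\le C(m\Theta)^\nu2^{-\Lambda}.$$
This is at most $\varepsilon$ for some $\Lambda\le C\log(m\Theta/\varepsilon)$. Apply (17) with $K=2\Lambda+1$ and $p=\Lambda$. ∎

**Corollary 12.** Let $W_\ell=\mathscr W(m_\ell,\Theta_\ell)$ satisfy (A), and assume
$$
\begin{aligned}
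&\sup_\ell\,k\,m_\ell^{2\nu}<\infty\quad\text{and}\quad k\log\Theta_\ell\to0&&\text{if }\sigma=\mathrm{ReLU}^p,\\
&\sup_\ell\,k\,m_\ell^{2\nu}\log^{\nu(\nu+3)}(m_\ell\Theta_\ell/k)<\infty&&\text{if }\sigma=\tanh .
\end{aligned}
$$
Then, for every collocation method, the conclusion of Theorem 9 holds for all almost minimisers.

*Proof.* Lemma 11 with $\varepsilon=k$ gives both parts of (CFL). For $\tanh$, note that the hypothesis implies $\log(m_\ell\Theta_\ell)\le Ck^{-1/4}$. ∎

**Remark 13 (Rates).** In the setting of Corollary 12, let $u\in H^{q+1}(0,T;D)$ and $\|f_\ell-f\|_{L^2(0,T;H)}\le Ck^q$. Let $u_\ell$ be exact minimisers. Then, for large $\ell$,
$$\Big(k\sum_{t^n\le T'}\|u_\ell^n-u(t^n)\|_V^2\Big)^{1/2}\le C\Big(k^q+\inf_{z\in W_\ell}\|u-z\|_{\mathcal X}\Big).$$
Indeed, interpolation estimates give $\mathcal G_\ell(u)\le Ck^{2q}$. So for $z\in W_\ell$,
$$\mathcal N(u_\ell-z)\le2\mathcal G_\ell(z)^{1/2}\le C(k^q+\|u-z\|_{\mathcal X}).$$
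Since $u_\ell-z\in\mathscr W(2m_\ell,2\Theta_\ell)$, we may apply (8) with $v=u_\ell-z$, $w=0$ and $\varepsilon=k^{q+1}$. The triangle inequality finishes the argument.

### 4.4 Optimality and explicit time discrete training

In this subsection $\Omega=(0,\pi)^2$, $L=1-\Delta$ and $f=f_\ell=0$. For each $\mu_*>0$ and all small $k$, there is an eigenpair $(\lambda,\phi)$ with
$$|k\lambda-\mu_*|\le Ck^{3/4}. \tag{18}$$
To see this, take $\lambda=1+i^2+j^2$ with $i=\lfloor\sqrt{\mu_*/k}\rfloor-1$ and $j=\lfloor\sqrt{\mu_*/k-i^2}\rfloor$.

**Theorem 14 (Divergence).** Suppose that the method is not $A_0$-stable.

(i) Let $u^0=0$, and take any sequences with $k\to0$ and $kM_\ell^2\to\infty$. There are sets $W_\ell\subset\mathcal M(M_\ell,0)$ that satisfy (A) and $\sup_{v\in W_\ell}\|v(T)\|_V\le1/k$, and whose unique minimisers obey
$$\|\check u_\ell\|_{L^2(0,T';V)}\to\infty\qquad\text{for every }0<T'\le T.$$

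(ii) Suppose that $|R(\mu_*)|>1$ for some $\mu_*>0$, as for the explicit Euler method. Let $u^0=\sum_j\exp(-\sqrt{\lambda_j})\phi_j$. For *every* sequence $W_\ell$ satisfying (A), there are steps $k(\ell)\to0$ such that, for large $\ell$, all minimisers obey
$$\|u_\ell(t^n)\|\ge\tfrac12\exp\big(c\,t^n/k-C/\sqrt k\big),\qquad0\le n\le N .$$

*Proof.* (i) Since $|R|<1$ near zero, there is $\mu_*>0$ with $s:=R(\mu_*)\in\{-1,1\}$. Take $(\lambda,\phi)$ from (18). For large $\ell$, put
$$y=\frac{Y_{\mu_*}}{Y_{\mu_*}(0)},\qquad K=\Big\lfloor\min\Big\{\frac{M_\ell-1}{2q},\,k^{-3/4}\Big\}\Big\rfloor,\qquad\chi_n=\Big(1-\frac{|n-K|}K\Big)_+ .$$
Then $\sqrt k\,K\to\infty$. Define
$$z_\ell(t^{n-1}+k\tau)=k^{1/4}s^{n-1}\big[\chi_{n-1}\,y(\tau)+s(\chi_n-\chi_{n-1})\tau\big]\phi,\qquad0\le\tau\le1 .$$
This function is continuous and piecewise in $\mathbb P_q$, with $z_\ell^n=k^{1/4}s^n\chi_n\phi$. It vanishes at $t=0$ and for $t\ge2Kk$, where $Kk\to0$. It has at most $2Kq+1\le M_\ell$ monotone pieces.

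By (3) and (18), on each of the first $2K$ steps the scaled residual satisfies
$$\rho_n\le Ck^{1/4}\big(|k\lambda-\mu_*|+1/K\big)\le Ck^{1/4}/K .$$
Consequently,
$$\mathcal G_\ell(z_\ell)=\sum_n\frac{\rho_n^2}k\le\frac C{\sqrt k\,K}\to0,\qquad
\|\check z_\ell\|^2_{L^2(0,T';V)}\ge\frac{k\lambda}6\sum_n\|z_\ell^n\|^2\ge c\sqrt k\,K\to\infty .$$

Let $W_\ell$ consist of $z_\ell$ and of all $D$-valued polynomials $v$ in $t$ with
$$\deg v\le M_\ell,\qquad\|v(T)\|_V\le1/k,\qquad\mathcal G_\ell(v)>\mathcal G_\ell(z_\ell).$$
Then $W_\ell\subset\mathcal M(M_\ell,0)$, and $z_\ell$ is the unique minimiser. A fixed nonzero polynomial $v$ has $\mathcal G_\ell(v)\to\mathcal G(v)>0$, so it belongs to $W_\ell$ for large $\ell$. Such polynomials are dense in $\mathcal X$, which proves (A).

(ii) Fix $N$, and write $\mathcal G^{(N)}$ for the loss with step $k=T/N$. Put
$$z(t^{n-1}+k\tau)=\sum_j\exp(-\sqrt{\lambda_j})\,R(\mu_j)^{n-1}\frac{Y_{\mu_j}(\tau)}{Y_{\mu_j}(0)}\,\phi_j .$$
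The rational factors grow at most polynomially in $\lambda_j$, so $z\in\mathcal X$. By (3), $\mathcal G^{(N)}(v)=\mathcal N(v-z)^2$. By (A) and Lemma 4, $\inf_{W_\ell}\mathcal G^{(N)}\to0$ as $\ell\to\infty$.

Take $(\lambda,\phi)$ from (18). Then $|R(k\lambda)|\ge\exp(c)$ for large $N$. Since $\alpha\ne0$, (6) gives $|(v^n-z^n,\phi)|\le C_N\,\mathcal N(v-z)$ for all $n$. Hence there is $\delta_N>0$ such that $\mathcal G^{(N)}(v)\le\delta_N$ implies
$$\|v^n\|\ge\tfrac12|(z^n,\phi)|\ge\tfrac12\exp(cn-C/\sqrt k),\qquad0\le n\le N .$$
Choose a strictly increasing sequence $\ell_N$ such that $\inf_{W_\ell}\mathcal G^{(N)}\le\delta_N$ for $\ell\ge\ell_N$. Set $k(\ell)=T/N$ for $\ell_N\le\ell<\ell_{N+1}$. ∎

Part (i) shows that (CFL) is optimal in terms of $M$. We do not claim that the powers of the width in Corollary 12 are optimal for a given architecture. Part (ii) shows that, for explicit Euler training, every architecture satisfying (A) needs some coupling with the time step.

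In the last two remarks $u^0=0$. Each exhibits functions whose loss tends to zero, so they are almost minimisers in any sets that contain them.

**Remark 15 (Final time and variable steps).** Consider the explicit Euler loss and an eigenvalue $\lambda$ of order $k^{-4}$. Let $z$ be piecewise linear in time, with
$$z^n=0\ \ (n\le N-2),\qquad z^{N-1}=k\phi,\qquad z^N=k(1-k\lambda)\phi .$$
Then $\mathcal G_\ell(z)=k$, $z\in\mathcal M(2,0)$ and $\|z(T)\|_V\le Ck^{-4}$, while $\|z\|_{L^2(0,T;H)}\to\infty$. Thus $T'=T$ is not allowed in Theorem 9.

Now place these two steps near $T/2$, and follow them by one step of length $1/\lambda$. That step returns $z$ to zero with no residual. The resulting function lies in $\mathcal M(3,0)$, vanishes at $T$, and still diverges. So Theorem 9 does not extend to arbitrary partitions.

**Remark 16 (Size of the final state).** Take $q=2$, nodes $0$ and $\frac14$, and $s_1=\frac12$. The values of $Y_{12}$ at $0,\frac12,1$ are $5,11,89$. Choose $(\lambda,\phi)$ by (18) with $\mu_*=12$. For $0<\delta<T/2$, put $J=\lfloor\delta/k\rfloor$.

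Consider the exact discrete solution with initial value $\lambda^{-1/2}R(k\lambda)^{2J-N}\phi$. For small $k$, its samples are $\phi$ times an increasing sequence. Their piecewise linear interpolant $z$ therefore lies in $\mathcal M(1,0)$, and
$$\mathcal G_\ell(z)=R(k\lambda)^{4J-2N}\to0,\qquad k\log\|z(T)\|_V\le6\delta,\qquad\|\check z\|_{L^2(0,T-\delta;V)}\to\infty .$$
So the limit $0$ in the second part of (CFL) cannot be replaced by a small positive bound.
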